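\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathcal U}

\title{\bf Safeguards as residual bounds: a short proof of global convergence for adaptive proximal gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ou and Themelis identified three conditions on the stepsizes under which proximal gradient iterations converge, at an explicit sublinear rate, on convex problems whose differentiable term has a locally H\"older continuous gradient.
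This paper gives a short and self-contained proof of their theorem, with the same assumptions and constants.
The rate is a geometric mean of two estimates attached to the smallest stepsize.
Convergence of the iterates follows from one inequality, by which the Lyapunov function is halved, up to a small error, whenever two consecutive iterates are near the solution set.
\end{abstract}

\section{Introduction}

Many tasks in signal processing, learning and control lead to the convex composite problem
\[\tag{P}\label{eq:P}
	\minimize_{x\in\R^n}\ \varphi(x):=f(x)+g(x).
\]
Given a point $x^{-1}\in\R^n$ and stepsizes $\gamma_k>0$, the proximal gradient method computes
\begin{equation}\label{eq:PG}
	x^k=\prox_{\gamma_kg}\bigl(x^{k-1}-\gamma_k\nabla f(x^{k-1})\bigr),
	\qquad k\in\N=\{0,1,\dots\},
\end{equation}
where $\prox_{\gamma g}(x)$ is the minimizer of $\gamma g+\frac12\|\cdot-x\|^2$.

Malitsky and Mishchenko \cite{MM20} discovered that, for $g=0$ and locally Lipschitz $\nabla f$, convergent stepsizes can be computed from past iterates without any linesearch.
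Proximal versions followed in \cite{LTSP,MM23,LTP}, and Oikonomidis et al.\ \cite{OLLTP} showed that the method \textsf{adaPG} of \cite{LTP} only needs $\nabla f$ to be locally H\"older continuous.
Ou and Themelis \cite{OT} then replaced the update rule by three inequalities, which they call a \emph{convergence recipe}.
Their main theorem asserts that the recipe implies convergence of the iterates together with a rate.
This allows \textsf{adaPG} to be used as a safeguard for other stepsizes, such as those of Barzilai and Borwein \cite{BB}.

The proof in \cite{OT} imports from \cite{OLLTP} a descent inequality, its consequences, a residual estimate, and the entire argument for convergence of the sequence.
To these it adds a case analysis showing that an optimal limit point exists, and a second one that bounds each stepsize from below.
Here we prove the theorem from first principles, in its original setting.

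\begin{assumption}\label{ass:basic}
In problem \eqref{eq:P}:
\begin{enumerate}[label=\textup{A\arabic*},nosep]
\item $f:\R^n\to\R$ is convex and differentiable, and there is $\nu\in(0,1]$ such that every compact convex set $\Omega$ admits a modulus $L_\Omega$ with $\|\nabla f(x)-\nabla f(y)\|\le L_\Omega\|x-y\|^\nu$ for all $x,y\in\Omega$;
\item $g:\R^n\to\R\cup\{\infty\}$ is convex, proper and lower semicontinuous (lsc);
\item the solution set $S:=\argmin\varphi$ is nonempty.
\end{enumerate}
\end{assumption}

\subsection{Contributions}

The proof is shortened in two places.

First, the rate is derived directly, by invoking the lower bound of the recipe at a single iteration.
Existence of an optimal limit point then follows from the rate, and neither of the two case analyses of \cite{OT} is needed.

Second, convergence of the whole sequence is deduced from the \emph{halving inequality} \eqref{eq:half}, which holds at every iteration.
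It replaces both the Opial-type uniqueness argument and the construction of a special subsequence in the established line of proof \cite[Claims 2.3.2 and 2.3.3]{LTSP}.

The Lyapunov function and its descent property are due to \cite{MM20,LTSP,MM23,LTP}, and are reproved below.
The only outside facts we use are subgradient optimality conditions, nonexpansiveness of the proximal mapping, and quadratic growth of a strongly convex function around its minimizer.

\subsection{Paper organization}

Section~\ref{sec:idea} describes the two difficulties and how earlier work handles them.
Section~\ref{sec:proof} contains the statement and the complete proof, and does not depend on Section~\ref{sec:idea}.
Section~\ref{sec:remarks} comments on the hypotheses.

\section{Small and large stepsizes}\label{sec:idea}

The recipe keeps the stepsizes away from neither zero nor infinity.
Small stepsizes are the obstacle to a rate, and large ones to convergence of the iterates.

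\subsection{The vanishing case}

The recipe lets the stepsize drop only to the order of $t^{1-\nu}$, where $t$ is the length of some earlier step, and it ensures that the optimality gap after that step is $O(t^\nu)$.
The analysis of \cite{OT}, following \cite{OLLTP}, converts this into a lower bound on every stepsize in terms of the best gap so far.
It is enough to look at the smallest stepsize.
Unless this is the initial one, it provides a number $t$ for which the best gap after $K$ iterations is both $O(t^{\nu-1}/K)$ and $O(t^\nu)$.
A weighted geometric mean eliminates $t$.

\subsection{The unbounded case}

The Lyapunov function contains the product of a stepsize and an optimality gap, so it is not obviously small near a solution.
Latafat et al.\ \cite[Thm.~2.3]{LTSP} first prove that the optimal limit point is unique, and then distinguish bounded from unbounded stepsizes.
In the latter case they recursively construct a subsequence along which the stepsizes diverge, certain stepsize ratios stay away from zero, and therefore the products of stepsizes and local Lipschitz estimates stay bounded.
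The scheme of uniqueness followed by a case analysis is also used in \cite[Thm.~4.4]{OLT}, whose argument is adapted in \cite{ITT}.

Shorter arguments are known when an additional summable term is available.
In \cite{MM23} it comes from local Lipschitz continuity of $\nabla f$ and a positive lower bound on the stepsizes, and in \cite{Tup} a strict decrease is built into the stepsize rule.
Neither is guaranteed here.

Our observation is that the safeguard itself bounds the product of the residual at $x^k$ and the \emph{next} stepsize $\gamma_{k+1}$ by the square root of the Lyapunov function, at every iteration.
This single bound controls both the length of the next step and the troublesome product.
From \cite{LTSP} we retain the distinction between bounded and unbounded stepsizes as a way to find two consecutive iterates near $S$.

\section{The convergence recipe revisited}\label{sec:proof}

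For the iterates \eqref{eq:PG} and $k\in\N$, write
\[
	s^k:=x^k-x^{k-1},\qquad
	y^k:=\nabla f(x^k)-\nabla f(x^{k-1}),\qquad
	\ell_k:=\frac{\langle y^k,s^k\rangle}{\|s^k\|^2},\qquad
	L_k:=\frac{\|y^k\|}{\|s^k\|},
\]
with $0/0:=0$, and
\[
	\rho_{k+1}:=\frac{\gamma_{k+1}}{\gamma_k},\qquad
	P_k:=\varphi(x^k)-\min\varphi,\qquad
	P_k^{\min}:=\min_{0\le i\le k}P_i.
\]
By the optimality condition for \eqref{eq:PG}, the \emph{residual}
\begin{equation}\label{eq:v}
	v^k:=y^k-\tfrac1{\gamma_k}s^k
	\quad\text{belongs to}\quad
	\nabla f(x^k)+\partial g(x^k)\subseteq\partial\varphi(x^k).
\end{equation}
The subgradient inequality then gives
\begin{equation}\label{eq:gap}
	P_k\le\|v^k\|\dist(x^k,S).
\end{equation}

\subsection{The recipe}

\begin{center}
\fbox{\parbox{.94\linewidth}{%
\textbf{Convergence recipe} \cite{OT}.
For some $q\in[1,2]$ and $\lambda_{\min}>0$:
\begin{enumerate}[label=P\arabic*,topsep=4pt,itemsep=2pt]
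\item\label{P1} $1+q\rho_k-q\rho_{k+1}^2\ge0$ for all $k\ge1$;
\item\label{P2} $\rho_{k+1}^2\bigl[\gamma_k^2L_k^2-(2-q)\gamma_k\ell_k+1-q\bigr]\le\frac12$ for all $k\ge1$;
\item\label{P3} for each $k\in\N$ with $\gamma_{k+1}<\gamma_k$ there is $j\in\{0,\dots,k\}$ with $\min\{\gamma_j,\gamma_{k+1}\}\ge\lambda_{\min}\|s^j\|^{1-\nu}$.
\end{enumerate}}}
\end{center}

Properties \ref{P1} and \ref{P2} form the safeguard.
With $\beta_k:=q\rho_k\gamma_k$, the associated Lyapunov function reads
\begin{equation}\label{eq:U}
	\U_k(x^\star):=\tfrac12\|x^k-x^\star\|^2+\tfrac12\|s^k\|^2+(\gamma_k+\beta_k)P_{k-1},
	\qquad k\ge1,\ x^\star\in S.
\end{equation}
We write $\U_k$ when $x^\star$ is clear from the context.

\subsection{Preliminary results}

The first lemma holds for arbitrary stepsizes.
Its inequalities are known, see \cite[Cor.~3.2]{OLLTP} and \cite[Lem.~1]{Tup}.
We obtain both from the usual three-point inequality for a proximal step.

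\begin{lemma}[one step]\label{lem:step}
Under Assumption~\ref{ass:basic}, for all $k\in\N$ and $x^\star\in S$ one has $\|s^{k+1}\|\le\gamma_{k+1}\|v^k\|$ and
\begin{equation}\label{eq:step}
	\tfrac12\|x^{k+1}-x^\star\|^2+\tfrac12\|s^{k+1}\|^2+\gamma_{k+1}P_k
	\le\tfrac12\|x^k-x^\star\|^2+\gamma_{k+1}^2\|v^k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:v} and convexity of $f$, the model $m(w):=f(x^k)+\langle\nabla f(x^k),w-x^k\rangle+g(w)$ satisfies
\[
	\varphi(x^k)+\langle v^k,w-x^k\rangle\le m(w)\le\varphi(w)\qquad\forall w\in\R^n.
\]
The point $x^{k+1}$ minimizes the $1$-strongly convex function $h:=\gamma_{k+1}m+\frac12\|\cdot-x^k\|^2$, so that $h(x^{k+1})+\frac12\|x^{k+1}-z\|^2\le h(z)$ for all $z\in\dom g$.
Bounding $m(x^{k+1})$ from below and $m(z)$ from above gives
\[
	\tfrac12\|x^{k+1}-z\|^2+\tfrac12\|s^{k+1}\|^2+\gamma_{k+1}\bigl(\varphi(x^k)-\varphi(z)\bigr)
	\le\tfrac12\|x^k-z\|^2+\gamma_{k+1}\|v^k\|\|s^{k+1}\|.
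\]
The choice $z=x^k$ yields the first inequality, and then $z=x^\star$ yields the second.
\end{proof}

In the next lemma, assertions \ref{it:mono} and \ref{it:sum} are those of \cite[Lem.~3.4]{OLLTP}.
Our derivation follows the pattern of the smooth case in \cite[Lem.~2 and 3]{MM23}.

\begin{lemma}[the safeguard as a residual bound]\label{lem:safe}
Let Assumption~\ref{ass:basic} and properties \ref{P1} and \ref{P2} hold, and let $x^\star\in S$. Then:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item\label{it:mono} $(\U_k)_{k\ge1}$ is nonincreasing; in particular, $(x^k)$ is bounded and $\gamma_{k+1}P_k\le\U_1$ for all $k\in\N$;
\item\label{it:sum} $P_K^{\min}\sum_{k=1}^{K+1}\gamma_k\le\U_1$ for all $K\ge1$;
\item\label{it:res} $\|s^{k+1}\|^2\le\gamma_{k+1}^2\|v^k\|^2\le\U_k$ for all $k\ge1$;
\item\label{it:gap} $P_k\le\sqrt{2\U_1}\,\|v^k\|$ for all $k\in\N$.
\end{enumerate}
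\end{lemma}
\begin{proof}
Let $k\ge1$.
Since $\beta_{k+1}=q\rho_{k+1}^2\gamma_k$, property \ref{P1} says that $\beta_{k+1}\le\gamma_k+\beta_k$.
Expanding $\gamma_kv^k=\gamma_ky^k-s^k$ shows that
\[
	\gamma_k^2\|v^k\|^2+q\gamma_k\langle v^k,s^k\rangle
	=\bigl[\gamma_k^2L_k^2-(2-q)\gamma_k\ell_k+1-q\bigr]\|s^k\|^2.
\]
Multiply by $\rho_{k+1}^2$, and use \ref{P2} and then $v^k\in\partial\varphi(x^k)$, to get
\begin{equation}\label{eq:res}
	\gamma_{k+1}^2\|v^k\|^2
	\le\tfrac12\|s^k\|^2-\beta_{k+1}\langle v^k,s^k\rangle
	\le\tfrac12\|s^k\|^2+\beta_{k+1}(P_{k-1}-P_k).
\end{equation}
The right-hand side is at most $\U_k$, which together with Lemma~\ref{lem:step} proves \ref{it:res}.
Inserting \eqref{eq:res} into \eqref{eq:step} gives
\[
	\U_{k+1}\le\U_k-(\gamma_k+\beta_k-\beta_{k+1})P_{k-1}.
\]
The term in parentheses is nonnegative, whence \ref{it:mono}.
Summing over $k=1,\dots,K$ proves \ref{it:sum}:
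\[
	\U_1\ge(\gamma_{K+1}+\beta_{K+1})P_K+\sum_{k=1}^K(\gamma_k+\beta_k-\beta_{k+1})P_{k-1}
	\ge P_K^{\min}\Bigl(\beta_1+\sum_{k=1}^{K+1}\gamma_k\Bigr).
\]
Finally, for any $k\in\N$, \eqref{eq:gap} and Lemma~\ref{lem:step} give $P_k\le\|v^k\|\|x^{k+1}-x^\star\|+\gamma_{k+1}\|v^k\|^2$.
Multiplying by $2P_k$ and applying $2ab\le a^2+b^2$ to the first term on the right, we obtain
\[
	P_k^2\le\|v^k\|^2\bigl(\|x^{k+1}-x^\star\|^2+2\gamma_{k+1}P_k\bigr)\le2\U_{k+1}\|v^k\|^2,
\]
and \ref{it:gap} follows from \ref{it:mono}.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}[Ou and Themelis \cite{OT}]\label{thm:main}
Let Assumption~\ref{ass:basic} hold, and suppose that the iterations \eqref{eq:PG} satisfy \ref{P1}, \ref{P2} and \ref{P3}.
Then $(x^k)$ converges to a point of $S$.
Moreover, for every $x^\star\in S$ (in particular for the limit) and every $K\ge1$,
\begin{equation}\label{eq:rate}
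	P_K^{\min}\le\max\left\{
		\frac{\U_1(x^\star)}{\gamma_0(K+1)},\
		\frac{2^{\frac{1-\nu}2}\,\U_1(x^\star)^{\frac{1+\nu}2}\,(1+\lambda_{\min}L_\Omega)^{1-\nu}}{\lambda_{\min}(K+1)^\nu}
	\right\},
\end{equation}
where $\Omega$ is any compact convex set containing all the iterates.
\end{theorem}
\begin{proof}
Such a set $\Omega$ exists by Lemma~\ref{lem:safe}\ref{it:mono}.

\medskip\noindent
\textbf{Claim 1.} \emph{The bound \eqref{eq:rate} holds.}

We may assume that $P_K^{\min}>0$.
Let $i$ be the first index at which $\min\{\gamma_0,\dots,\gamma_{K+1}\}$ is attained.
By Lemma~\ref{lem:safe}\ref{it:sum}, $P_K^{\min}\le\U_1/(\gamma_i(K+1))$, which settles the case $i=0$.
Otherwise $\gamma_i<\gamma_{i-1}$, and \ref{P3} provides $j\le K$ such that
\[
	\min\{\gamma_i,\gamma_j\}\ge\lambda_{\min}t^{1-\nu},\qquad\text{where }t:=\|s^j\|.
\]
By Lemma~\ref{lem:safe}\ref{it:gap} and \eqref{eq:v}, $P_K^{\min}\le P_j\le\sqrt{2\U_1}\,(t/\gamma_j+L_\Omega t^\nu)$; in particular $t>0$.
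The lower bounds on $\gamma_i$ and $\gamma_j$ therefore give, respectively,
\[
	P_K^{\min}\le\frac{\U_1}{\lambda_{\min}(K+1)}\,t^{\nu-1}
	\qquad\text{and}\qquad
	P_K^{\min}\le\frac{\sqrt{2\U_1}\,(1+\lambda_{\min}L_\Omega)}{\lambda_{\min}}\,t^{\nu}.
\]
Raise the first inequality to the power $\nu$ and the second to the power $1-\nu$, and multiply.
The powers of $t$ cancel, leaving the second term in \eqref{eq:rate}.

\medskip\noindent
\textbf{Claim 2 (halving).} \emph{Let $R:=\max\{\rho_1,1+1/q\}$. For all $k\ge1$ and $x^\star\in S$ one has $\rho_k\le R$ and}
\begin{equation}\label{eq:half}
	\U_{k+1}(x^\star)\le\tfrac12\U_k(x^\star)+\tfrac12\|x^{k+1}-x^\star\|^2+(1+qR)\sqrt{\U_1(x^\star)}\,\dist(x^k,S).
\end{equation}

If $\rho_k\le R$, then \ref{P1} gives $\rho_{k+1}^2\le1/q+R\le R^2$, so the first assertion follows by induction.
By Lemma~\ref{lem:safe}\ref{it:res}, \eqref{eq:gap} and $\U_k\le\U_1$,
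\[
	\tfrac12\|s^{k+1}\|^2\le\tfrac12\U_k
	\qquad\text{and}\qquad
	\gamma_{k+1}P_k\le\gamma_{k+1}\|v^k\|\dist(x^k,S)\le\sqrt{\U_1}\,\dist(x^k,S).
\]
Since $\gamma_{k+1}+\beta_{k+1}\le(1+qR)\gamma_{k+1}$, substituting these bounds into the definition of $\U_{k+1}$ gives \eqref{eq:half}.

\medskip\noindent
\textbf{Claim 3.} \emph{There are $x^\star\in S$ and a subsequence of indices $k$ along which $\dist(x^k,S)\to0$ and $x^{k+1}\to x^\star$.}

The iterates are bounded and $\varphi$ is lsc.
Hence any subsequence of iterates whose gaps tend to zero has a further subsequence converging to a point of $S$.
\begin{itemize}[itemsep=2pt]
\item
If $(\gamma_k)$ is unbounded, take a subsequence along which $\gamma_{k+2}\to\infty$.
Then also $\gamma_{k+1}\ge\gamma_{k+2}/R\to\infty$, so both $P_k$ and $P_{k+1}$ tend to zero by Lemma~\ref{lem:safe}\ref{it:mono}.
Extracting twice proves the claim.
\item
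Suppose that $(\gamma_k)$ is bounded.
Claim~1 gives $\inf_kP_k=0$.
Points of $S$ are fixed by \eqref{eq:PG} for every stepsize, so $\liminf_kP_k=0$ even if the infimum is attained.
Thus $x^k\to x^\star\in S$ along a subsequence.
Along it, since $x^\star$ is a fixed point and the proximal mapping is nonexpansive,
\[
	\|x^{k+1}-x^\star\|\le\|x^k-x^\star\|+\gamma_{k+1}\|\nabla f(x^k)-\nabla f(x^\star)\|\to0.
\]
\end{itemize}

To conclude, take $x^\star$ as in Claim~3.
By Lemma~\ref{lem:safe}\ref{it:mono}, $\U_k(x^\star)$ has a finite limit $u\ge0$.
Passing to the limit in \eqref{eq:half} along the subsequence gives $u\le u/2$.
Hence $u=0$, and $\frac12\|x^k-x^\star\|^2\le\U_k(x^\star)\to0$ along the whole sequence.
\end{proof}

\section{Closing remarks}\label{sec:remarks}

\emph{Initialization.}
We started from $x^{-1}$, as in \cite{LTSP,LTP,OLLTP}, so that the index $j=0$ is meaningful in \ref{P3}.
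If the iterations start from an arbitrary $x^0$ instead, then necessarily $j\ge1$ in \ref{P3} and $v^0$ is never needed.
The proof is then unchanged provided that $\varphi(x^0)<\infty$.
If $\varphi(x^0)=\infty$, then $\U_1=\infty$ makes \eqref{eq:rate} trivial, and convergence follows from Theorem~\ref{thm:main} after lowering all indices by one.

\emph{Role of the hypotheses.}
The proof works for every $q>0$.
Property \ref{P3} and the H\"older estimate are used only in Claim~1, from which the remainder takes only the fact that $\inf_kP_k=0$.
By Lemma~\ref{lem:safe}\ref{it:sum}, this fact also holds when $\sum_k\gamma_k=\infty$.
Consequently, with A1 weakened to $f$ being convex and continuously differentiable, any nonsummable stepsizes obeying \ref{P1} and \ref{P2} produce iterates that converge to a solution.

\end{document}
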